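# On trend and derivative estimation in repeated time series with long-range dependent errors and outcome-dependent visit times

Claude

*Autonomous unpublished manuscript*

## Abstract

In observational studies the next visit of a subject is often scheduled after the earlier measurements have been seen. With independent errors, this feedback does not bias the Priestley–Chao estimator of the trend and its derivatives. With subordinated long-memory errors it does. We determine the exact order of the largest bias over all scheduling rules, in terms of the memory parameter $d\ne1/4$, the Hermite rank and the permitted gaps between visits. The order changes form at $d=1/4$, is not reduced by replication, and grows as visits become more frequent. For Hermite rank one and a wide enough range of gaps, no linear smoother with stable weights that is unbiased under independent errors does better. We also obtain a necessary and sufficient condition on the number of subjects for the functional central limit theorem to hold under every rule.

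## 1 Introduction

Repeated time series are commonly modelled as
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},$$
where the $X_i$ are independent smooth random curves with mean $\mu$. For common fixed designs, optimal rates for $\mu$ and its derivatives are given by Cai and Yuan (2011) and Berger and Holzmann (2025). Beran and Liu (2014) allow Gaussian long-memory errors. Building on Menéndez et al. (2010), Liu and Houwing-Duistermaat (2018) treat irregular times and errors that are time-varying functions of a long-memory Gaussian process. They study the estimator of Priestley and Chao (1972), which weights each observation by the gap that precedes it.

One of their motivating examples is electronic health records. In such records a worrying measurement usually brings the next visit forward. Their visit times, however, are non-random. Work on randomly sampled long-memory processes also takes the times to be independent of the process (Philippe and Viano 2010, Ould Haye et al. 2019).

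Outcome-dependent visits are well studied in biostatistics. Lipsitz et al. (2002) show that the visit process can be ignored in a correctly specified Gaussian likelihood. Lin et al. (2004) weight by an estimated visit intensity, and Sang et al. (2022) do so for functional data with independent errors. Aue et al. (2026) consider Gauss–Markov processes with outcome-dependent dropout. The bias of sample means of independent data under adaptive collection is studied by Shin et al. (2021). We know of no result on how large the effect of feedback can be under long memory.

The Priestley–Chao estimator is a natural object for this question. Each weight is settled before the corresponding error is drawn, so under independent errors it needs no model for the visits at all. Under long memory, the earlier measurements predict the next error, and the schedule can respond to this prediction.

The purpose of this paper is to find how much bias can result. Suppose that the gaps lie between $\Delta$ and $\kappa\Delta$, so that a follow-up of length $T$ has at most $N=T/\Delta$ visits. For Hermite rank $q$, the largest bias in estimating $\mu^{(v)}$ with bandwidth $b$ is of exact order
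$$b^{-v}\,r(\kappa)\,r(N)^{q-1},\qquad r(x)=\Delta^{2d-1}\min\{x,\Delta^{(1-2d)/(2d)}\}^{(2d-1/2)_+}.$$

Section 2 defines the model and the estimator. Section 3 gives the bias and variance, a lower bound for general linear smoothers, and the functional limit theorem. Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Definitions

### 2.1 The model

Let $X_1,\dots,X_n$ be copies of a random function $X$ on $[0,1]$ with mean $\mu$. Let $Z_1,\dots,Z_n$ be copies of a centred stationary Gaussian sequence $Z$ with unit variance and autocovariance $\gamma$. The error of subject $i$ at time $u\in\{1,\dots,T\}$ is
$$\epsilon_i(u)=G(Z_i(u),u/T),\qquad G(z,t)=\sum_{l\ge q}\frac{c_l(t)}{l!}H_l(z),$$
where $H_l$ are the Hermite polynomials and $q\ge1$.

The visit times are integers $0=T_{i0}<T_{i1}<\cdots$. For those in $[1,T]$ we put $t_{ij}=T_{ij}/T$ and observe
$$Y_{ij}=X_i(t_{ij})+\epsilon_i(T_{ij}).$$

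A *schedule* is a measurable rule, common to all subjects, that computes $T_{i,j+1}$ from $X_i$, an auxiliary randomisation $U_i$, and $Z_i(T_{i1}),\dots,Z_i(T_{ij})$. It must satisfy
$$\Delta\le T_{i,j+1}-T_{ij}\le\kappa\Delta,\tag{1}$$
where $\Delta\in\mathbb N$ and $\kappa\ge2$. All $X_i,U_i,Z_i$ are independent, and the $U_i$ have a common law. We write $N=T/\Delta$ and $\beta=T/(\kappa\Delta)$, and omit $i$ when discussing one subject.

**Remark 1.** Condition (1) is assumption (T4) of Liu and Houwing-Duistermaat (2018), with $\alpha_N=N$ and $\beta_N=\beta$. Every rule based on the earlier $Y_{ij}$ is a schedule. We also allow the latent values to be used, since other findings at a visit may be driven by the same latent process.

### 2.2 The estimation

The estimator of $\mu^{(v)}(t)$ is
$$\hat\mu^{(v)}(t)=\frac1n\sum_{i=1}^n\sum_j(T_{ij}-T_{i,j-1})\,w_t(T_{ij})\,Y_{ij},\qquad w_t(u)=\frac{(-1)^v}{Tb^{v+1}}K^{(v)}\Big(\frac{u/T-t}{b}\Big).$$
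The errors of one subject contribute
$$S(t)=\sum_j(T_j-T_{j-1})\,w_t(T_j)\,\epsilon(T_j).$$
We call $ES(t)$ the *feedback bias*. It does not involve $n$. It vanishes if the visit times are independent of $Z$, and it would vanish under every schedule if the errors were independent.

## 3 Asymptotic results

### 3.1 Assumptions

Fix integers $v\ge0$ and $k\ge v+2$, and a compact interval $I\subset(0,1)$ of positive length. Let $0<d<1/2$ with $d\neq1/4$, and put $\delta=1-2d$.

- **(Z1)** For some $c_Z>0$, as $h\to\infty$, we have $\gamma(h)-\gamma(h+1)\sim\delta c_Zh^{-\delta-1}$ and $\gamma(h+2)-2\gamma(h+1)+\gamma(h)=O(h^{-\delta-2})$.
- **(Z2)** $Z$ has a spectral density $f$ with $f(\lambda)\ge c|\lambda|^{-2d}$ on $[-\pi,\pi]$.
- **(G)** $q\delta<1$, $G$ is continuously differentiable in $t$, and $|G|+|\partial_tG|\le Ce^{C|z|}$.
- **(M)** $X\in C^k[0,1]$ and $E\|X\|_{C^k}^2<\infty$.
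- **(K)** $K\in C^{v+2}(\mathbb R)$ vanishes outside $[-1,1]$, $\int K=1$, and $\int x^lK(x)dx=0$ for $1\le l<k-v$.
- **(B)** $b\to0$ and $b^{k+1}\beta\to\infty$.

Conditions (Z1) and (Z2) imply $\gamma(h)\sim c_Zh^{-\delta}$. They hold for fractional Gaussian noise and for FARIMA$(0,d,0)$.

Limits are taken along a sequence of values of $(n,T,\Delta,\kappa,b)$ satisfying (B), and inequalities are asserted for all sufficiently late terms. Positive constants $c,C$ depend neither on these five quantities nor on the schedule. Define
$$m_*=\Delta^{\delta/(1-\delta)},\qquad r(x)=\Delta^{-\delta}\min(x,m_*)^{(1/2-\delta)_+},$$
$$R=r(\kappa)\,r(N)^{q-1},\qquad V=(b\beta)^{-1}+(Tb)^{-q\delta}.$$

### 3.2 Bias and variance of $\hat\mu^{(v)}$

**Theorem 1.** *Suppose that the assumptions of Section 3.1 hold.*

*(a) Uniformly over all schedules and $t\in I$,*
$$E\hat\mu^{(v)}(t)-\mu^{(v)}(t)=ES(t)+O(b^{k-v}),$$
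$$|ES(t)|\le Cb^{-v}R,\qquad E\,S(t)^2\le Cb^{-2v}(R^2+V).$$

*(b) Let $t\in I$ and $c_q(t)\ne0$. There are $c,\Delta_0>0$ such that, if $\Delta\ge\Delta_0$, some schedule has*
$$ES(t)\ge c\,b^{-v}R.$$
*If $E[Z(0)\mid G(Z(0),t)]$ is not almost surely zero, this schedule can be chosen to use only $X_i$, $U_i$ and the earlier $Y_{ij}$.*

The last condition is automatic for $q=1$. It says that the indicators $1\{G(\cdot,t)\le y\}$ have joint Hermite rank one in the sense of Dehling and Taqqu (1989).

**Remark 2.** Three cases show the behaviour of $R$.

| Case | Order of $R$ |
|---|---|
| $d<1/4$ (which forces $q=1$), any $\kappa$ | $\Delta^{-\delta}$ |
| $d>1/4$, $\kappa$ bounded, $N\ge m_*$ | $\Delta^{-\delta(1+(q-1)/(4d))}$ |
| $d>1/4$, $\kappa\ge m_*$ | $\Delta^{-q\delta/(4d)}$ |

The correlation between errors at distance $\Delta$ is of order $\Delta^{-q\delta}$. This gives the right answer for $d<1/4$. For $d>1/4$ and $\Delta\to\infty$ it is too small as soon as $q\ge2$ or $\kappa\to\infty$.

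The reason is that, for $d>1/4$, pooling past visits improves the prediction of $Z$, up to about $m_*$ visits. The prediction of $H_q(Z)$ has $q$ such factors. The spacing weights cancel whatever is constant across a gap, so one factor can profit only from the last $\kappa$ visits.

**Remark 3.** Ordinary rules also create bias. Let routine visits take place at the multiples $a$ of $2\Delta$. Recall the subject at $a+\Delta$ if the measurement at $a$ exceeds $y_0$, and call this event $\mathcal A_a$. For $v=0$,
$$ES(t)=\Delta\sum_aE\big[1_{\mathcal A_a}\{w_t(a+\Delta)\epsilon(a+\Delta)-w_t(a+2\Delta)\epsilon(a+2\Delta)\}\big].$$
Suppose that $J(t)=E[H_q(Z(0))1\{X(t)+G(Z(0),t)>y_0\}]$ is continuous and that $\Delta\to\infty$. Mehler's formula gives
$$ES(t)=\Big\{\frac{1-2^{-q\delta}}{2\,q!}\,c_Z^q\,c_q(t)J(t)+o(1)\Big\}\Delta^{-q\delta}.$$
For $q=1$, bounded $\kappa$ and $c_1(t)J(t)\ne0$, this is already the worst possible order.

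We next ask whether other weights could avoid the bias. Consider a smoother $\sum_jW_jY_j$ for one subject, with weights that are functions of the visit times.

If its feedback bias vanishes for all schedules under non-degenerate i.i.d. errors, then $W_j$ can depend only on $T_1,\dots,T_j$. To see this, take two sequences of visits that agree up to $T_j$ and have $j$th weights $W_j\ne W_j'$. Choosing between them by the sign of $\epsilon(T_j)$ gives the bias $(W_j-W_j')E\epsilon^+\neq0$.

We therefore assume the following for all visit times satisfying (1).

- **(W1)** $W_j$ depends only on $T_1,\dots,T_j$, and $W_j=0$ if $|t_j-t|>b$.
- **(W2)** $\sum_jW_j(t_j-t)^v\ge v!/2$.
- **(W3)** $\sum_{T_j\in J}|W_j|\le C_W|J|/(Tb^{v+1})$ for every interval $J$ that is at least as long as the largest gap in the sequence.

The Priestley–Chao weights satisfy these conditions. Negative weights are allowed, and the weights may be designed with full knowledge of $\gamma$, $G$ and the schedule.

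**Theorem 2.** *Suppose that the assumptions of Section 3.1 hold with $q=1$. Fix $C_W$ and $t\in I$ with $c_1(t)\ne0$. There are $c,\kappa_0,\Delta_0>0$ such that, if $\kappa\ge\kappa_0$ and $\Delta\ge\Delta_0$, there is a single schedule under which*
$$E\sum_jW_j\,\epsilon(T_j)\ge c\,b^{-v}R$$
*for all weights satisfying (W1)–(W3).*

In this class the Priestley–Chao estimator therefore has the smallest possible order of worst-case feedback bias.

### 3.3 Weak convergence of $\hat\mu^{(v)}$

Let $\mathbb G$ be the centred Gaussian process with the covariance of $X^{(v)}$. This is the limit obtained for non-random designs.

**Theorem 3.** *Suppose that the assumptions of Section 3.1 hold, that $n\to\infty$, and that*
$$nb\ge1,\qquad nb^{2(k-v)}\to0,\qquad b^{-2v-1}V\to0.$$
*If*
$$\sqrt n\,b^{-v}R\to0,\tag{2}$$
*then $\sqrt n(\hat\mu^{(v)}-\mu^{(v)})\Rightarrow\mathbb G$ in $C(I)$ for every sequence of schedules.*

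*Conversely, suppose that $c_q(t)\ne0$ for some $t\in I$ and that $\Delta\ge\Delta_0$ as in Theorem 1(b). If (2) fails, then for some sequence of schedules the convergence fails already at the point $t$.*

**Remark 4.** For $v=0$, $q=1$ and bounded $\kappa$, condition (2) reads
$$n=o\big((T/N)^{2-4d}\big).$$
In the fixed-design conditions of Beran and Liu (2014) and Liu and Houwing-Duistermaat (2018), more observations per subject permit more subjects. Here, for a given length of follow-up, more visits permit fewer subjects. If $\Delta\ge\Delta_0$ stays bounded, the estimator is inconsistent under some schedule.

## 4 Final Remarks

We have found the exact order of the bias that outcome-dependent visits can induce under subordinated long memory. Averaging over subjects does not reduce it, and for rank one neither does any reweighting satisfying (W1)–(W3). It is absent if the analysis uses only visits that were fixed in advance.

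Three questions are not settled here.

- The boundary case $d=1/4$ is excluded.
- When $G$ is even, a schedule that sees only $X_i$ and the $Y_{ij}$ cannot see the sign of $Z_i$. Our upper bound applies to such schedules but may not be attained by them.
- Theorem 2 concerns linear smoothers and rank one. It does not exclude improvements by likelihood methods based on a correct model for the errors.

## 5 Appendix

Put $\rho=r(N)$. We use repeatedly that
$$m_*^{1-\delta}=\Delta^\delta,\qquad (m_*\Delta)^\delta=m_*,\qquad \Delta^{-\delta}\le r(x)\le1\quad(x\ge1).$$
Since $\rho\le r(\kappa)\beta^{1/2}$, condition (B) gives
$$\rho^q/(b\beta)=o(R).\tag{3}$$

### 5.1 Prediction from past visits

For a finite set $F$ of integers, let $P_F$ be the orthogonal projection onto the span of $Z_F=(Z(x))_{x\in F}$. Write $\|\cdot\|$ for the $L^2$ norm. By (Z2), the eigenvalues of all covariance matrices of $Z$ are bounded below. Hence, for $L$ in the linear span of $Z$ and $s\notin F$,
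$$\|P_FL\|^2\le C\sum_{x\in F}\operatorname{cov}(L,Z(x))^2,\qquad \|P_FZ(s)\|^2\le1-c.\tag{4}$$

**Lemma 1.** *Let $A\ge1$. Let $F\subset(-\infty,s-A]$ have at most $N$ points, at mutual distances at least $\Delta$. Then*
$$\|P_FZ(s)\|\le C(A^{-\delta}+\rho),$$
$$A\,\|P_F(Z(s+1)-Z(s))\|\le Ch(A),\qquad h(A):=\min\{A^{-\delta}(1+A/\Delta)^{1/2},\,A^{-\delta/2}\}.$$

**Proof.** The distances from $s$ to the points of $F$ are at least $A+l\Delta$, $l=0,1,\dots$. So (4) gives the first bound when $\delta>1/2$ or $N\le m_*$.

Otherwise let $\ell=\lceil m_*\Delta\rceil$, and let $\bar Z$ be the average of $Z(s),\dots,Z(s+\ell-1)$. Then $\|\bar Z\|^2\le C\ell^{-\delta}\le C/m_*=C\rho^2$. By (Z1),
$$|\operatorname{cov}(Z(s)-\bar Z,Z(s-x))|\le Cx^{-\delta}\min(1,\ell/x).$$
Applying (4) to $Z(s)-\bar Z$ gives $\|P_F(Z(s)-\bar Z)\|^2\le C(A^{-2\delta}+\Delta^{-2\delta}m_*^{1-2\delta})$. This proves the first bound.

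For the increment, (4) and $\sum_l(A+l\Delta)^{-2\delta-2}\le CA^{-2\delta-2}(1+A/\Delta)$ give the first term of the minimum.

For the second term, let $g(x)=\psi(x/A)\{\gamma(x+1)-\gamma(x)\}$ for $x\in\mathbb Z$. Here $\psi$ is Lipschitz, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$. By (Z1),
$$\sum_x g(x)^2\le CA^{-2\delta-1},\qquad\sum_x\{g(x+1)-g(x)\}^2\le CA^{-2\delta-3}.$$
Let $L=\sum_{x\ge A}a_xZ(s-x)$ be a finite sum. Its covariance with $Z(s+1)-Z(s)$ is $\sum a_xg(x)$. By Parseval's identity, the Cauchy–Schwarz inequality and (Z2), the square of this covariance is at most
$$C\|L\|^2\int_{-\pi}^{\pi}|\hat g(\lambda)|^2|\lambda|^{2d}d\lambda\le C\|L\|^2A^{-2d}\int_{-\pi}^{\pi}|\hat g(\lambda)|^2(1+A^2\lambda^2)d\lambda\le C\|L\|^2A^{-\delta-2}.\qquad\square$$

Let $\mathcal G_a$ be generated by $X$, $U$, the visit times in $[1,a]$ and the values of $Z$ at these times. Put $E_a=E[\,\cdot\mid\mathcal G_a]$. Whether $a+1$ is a visit time is $\mathcal G_a$-measurable.

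For a fixed set $F$, the event that the visits in $[1,a]$ are exactly $F$ is determined by $(X,U,Z_F)$. On this event, conditioning on $\mathcal G_a$ is therefore the same as conditioning on $(X,U,Z_F)$. This is the usual ignorability argument (Rubin 1976). In particular, on this event,
$$L\mid\mathcal G_a\ \sim\ \mathcal N\big(P_FL,\ \|L\|^2-\|P_FL\|^2\big).\tag{5}$$
Norms of projections are always computed with $F$ held fixed.

We say that $\Psi$ has *rank at least* $q'$ if $E[\Psi(Z(0))H_l(Z(0))]=0$ for $0\le l<q'$.

**Lemma 2.** *Let $F$ be the set of visits in $[1,a]$, and let $s,s'>a$. Suppose that, for every possible value of $F$,*
$$\|P_FZ(s)\|\le\sigma,\qquad\|P_FZ(s')\|\le\sigma,\qquad\|P_F(Z(s)-Z(s'))\|\le\tau.$$
*Let $\Psi$ have rank at least $q'\ge1$ and satisfy $|\Psi(z)|\le Ce^{C|z|}$. Then, for every $p\geq1$,*
$$\|E_a\Psi(Z(s))\|_p\le C_p\sigma^{q'},\qquad \|E_a\{\Psi(Z(s))-\Psi(Z(s'))\}\|_p\le C_p\tau\sigma^{q'-1}.$$
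*The same holds for a non-random $F\subset[1,a]$, with $E[\,\cdot\mid Z_F]$ in place of $E_a$.*

**Proof.** We may assume $\sigma\le1$. Taking the expectation of $e^{\theta L}$ with the help of (5) gives
$$E\exp\{\theta P_FL-\theta^2\|P_FL\|^2/2\}=1.$$
Thus $x=P_FZ(s)$ and $x'=P_FZ(s')$ are sub-Gaussian with parameter $\sigma$, and $x-x'$ is sub-Gaussian with parameter $\tau$. The variances $\varsigma=\|P_FZ(s)\|^2$ and $\varsigma'=\|P_FZ(s')\|^2$ are at most $\min(\sigma^2,1-c)$, and $|\varsigma-\varsigma'|\le2\sigma\tau$.

By (5), $E_a\Psi(Z(s))=\Phi(x,\varsigma)$, where $\Phi(x,\varsigma)$ is the mean of $\Psi$ under $\mathcal N(x,1-\varsigma)$. For $0\le\varsigma\le1-c$ the function $\Phi$ is smooth, and each of its derivatives is bounded by $Ce^{C|x|}$. Moreover, $\partial_\varsigma\Phi=-\frac12\partial_x^2\Phi$, and $\partial_x^l\Phi(0,0)=0$ for $l<q'$. Taylor's formula gives
$$|\partial_x^l\Phi(x,\varsigma)|\le C(|x|+\sqrt\varsigma)^{(q'-l)_+}e^{C|x|},\qquad l=0,1,2.$$
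The case $l=0$ gives the first claim. The mean value theorem and Hölder's inequality bound the second norm by $C(\tau\sigma^{q'-1}+\sigma\tau\,\sigma^{(q'-2)_+})\le C\tau\sigma^{q'-1}$. $\square$

### 5.2 Proof of Theorem 1(a)

**1) The curve.** The error of a Riemann sum is at most the mesh times the total variation of the integrand. By (K) and (B), uniformly in the visit times and in $t\in I$,
$$\begin{aligned}\sum_j(T_j-T_{j-1})w_t(T_j)X(t_j)&=\int K(x)X^{(v)}(t+bx)dx+O\big(\|X\|_{C^k}b^{-v-1}\beta^{-1}\big)\\&=X^{(v)}(t)+O\big(\|X\|_{C^k}b^{k-v}\big).\end{aligned}\tag{6}$$
This proves the first assertion.

**2) A decomposition of $S$.** We allow any sequence $w$ supported in $\{u:|u/T-t|\le2b\}$ with
$$|w|\le\bar w,\qquad |w(u+1)-w(u)|\le\bar w/(Tb).$$
For $w=w_t$ we can take $Tb\,\bar w=Cb^{-v}$. Put $y_u=w(u)\epsilon(u)$. By (G),
$$y_s-y_{s'}=w(s)\{G(Z(s),s/T)-G(Z(s'),s/T)\}+\bar w\,\frac{|s-s'|}{Tb}\,\tilde G(Z(s')),\tag{7}$$
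where $\tilde G=\tilde G_{s,s'}$ has rank at least $q$ and $|\tilde G(z)|\le Ce^{C|z|}$.

Let $B_u=u-\max\{T_j:T_j\le u\}$ be the time since the last visit. The quantity $1+B_{u-1}-B_u$ equals $T_j-T_{j-1}$ if $u=T_j$, and is zero otherwise. At a visit, $y_u=E_uy_u$. Writing $d_u=E_u-E_{u-1}$ and summing by parts, we get
$$S=\sum_u(1+B_{u-1}-B_u)E_uy_u=Q+S_1+S_2,$$
where
$$Q=\sum_uB_uE_u(y_{u+1}-y_u),\qquad S_1=\sum_uE_uy_u,\qquad S_2=\sum_uB_{u-1}d_uy_u.$$
Both $S_1$ and $S_2$ have mean zero, so $ES=EQ$.

**3) The term $Q$.** Fix $p\ge2$ with $1-1/p>q\delta$. Let $A$ run through the powers of two in $[1,\kappa\Delta]$.

On $\{A\le B_u<2A\}$ there is no visit in $(u-A,u]$. On this event, $E_u(y_{u+1}-y_u)$ therefore equals $\Gamma_{u,A}:=E_{u-A}(y_{u+1}-y_u)$. By (7) and Lemmas 1 and 2,
$$A\|\Gamma_{u,A}\|_p\le C\bar w\,e(A),\qquad e(A):=h(A)(A^{-\delta}+\rho)^{q-1}+\frac A{Tb}(A^{-\delta}+\rho)^q.$$
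Each gap contains at most $A$ times $u$ with $A\le B_u<2A$. So at most $CTb\min(1,A/\Delta)$ of the relevant $u$ have this property. Hölder's inequality for the sum over $u$ gives
$$\|Q\|_p\le CTb\,\bar w\sum_A\min(1,A/\Delta)^{1-1/p}e(A).$$

For $A\le\Delta$, we have
$$e(A)\le C(\Delta/A)^{q\delta}\{\Delta^{-\delta}\rho^{q-1}+\rho^q/(b\beta)\}.$$
By (3) and the choice of $p$, these terms sum to at most $CR$.

For $A=x\Delta$ with $1<x\le\kappa$, we have $A^{-\delta}\le\rho$ and
$$h(A)\le C\min\{\Delta^{-\delta}x^{1/2-\delta},\,(x\Delta)^{-\delta/2}\}.$$
If $\delta>1/2$, the first expression decreases geometrically along the dyadic scale. If $\delta<1/2$, the first increases geometrically, the second decreases geometrically, and they agree at $x=m_*$. In both cases $\sum h(A)\le Cr(\kappa)$. The second parts of $e(A)$ sum to at most $C\rho^q/(b\beta)$. Hence
$$|ES|\le\|Q\|\le CTb\,\bar w\,R.\tag{8}$$

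**4) The term $S_2$.** Its summands are martingale differences, and they vanish unless $u$ is a visit. Put $\tilde w(u)=(2-|u/T-t|/b)_+$. For $w=w_t$,
$$ES_2^2\le\kappa\Delta\,\bar w^2\,E\sum_j(T_j-T_{j-1})\tilde w(T_j)\,\epsilon(T_j)^2.$$
Apply (8) with the weight $\tilde w$, the function $G(z,t)^2-E\,G(Z(0),t)^2$, and $q=1$. Since $r(\kappa)\le1$, the last expectation is at most $CTb$. Thus $ES_2^2\le C(Tb\bar w)^2/(b\beta)$.

**5) The term $S_1$.** Since $E_0y_u=0$, we have $S_1=\sum_{a\ge1}d_a\sum_{u\ge a}y_u$. We use a dyadic splitting of Rademacher–Menshov type.

Enclose the support of $w$ in a block of $2^\ell\le CTb$ consecutive integers. The part of this block in $[a,\infty)$ is a disjoint union of dyadic sub-blocks $J_{a,l}$, at most one of each length $2^l$. Write $y(J)=\sum_{u\in J}y_u$. Since $|\operatorname{cov}(\epsilon(u),\epsilon(u'))|\le C|\gamma(u-u')|^q$, we have $\|y(J)\|^2\le C\bar w^2|J|^{2-q\delta}$. By orthogonality of martingale differences,
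$$\Big\|\sum_ad_ay(J_{a,l})\Big\|^2\le\sum_{J\text{ dyadic},\,|J|=2^l}\|y(J)\|^2\le C\bar w^2\,2^{\ell+l(1-q\delta)}.$$
Summing the square roots over $l\le\ell$ gives $\|S_1\|\le CTb\,\bar w\,(Tb)^{-q\delta/2}$.

Steps 3–5 give both bounds on $S$. $\square$

### 5.3 Proof of Theorem 1(b)

**1) The schedule.** Let $\eta>0$ be small. We choose $\eta$ first and $\Delta_0$ afterwards. If $\delta<1/2$, put
$$m=\lfloor\min(\kappa/2,\eta m_*)\rfloor,\qquad M=\lfloor\eta\min(N,m_*)\rfloor.$$
If $\delta>1/2$, then $q=1$, and we put $m=M=1$. In both cases $1\le m\le M$. Set
$$D=m\Delta,\qquad\tau_0=m^{1/2}D^{-\delta},\qquad\rho_0=M^{1/2}(M\Delta)^{-\delta}.$$
Then $\rho_0\le\rho$, $\rho_0^2\le\eta$ and $\tau_0\rho_0^{q-1}\ge c_\eta R$. All other constants in steps 1–3 are independent of $\eta$.

The routine visits are non-random. They repeat a cycle of $m$ gaps of length $\Delta$ followed by one gap of length $2D$. At the start $a$ of a long gap, put $s=a+D$ and $s'=a+2D$. An extra visit is made at $s$ with a probability $\pi_a$ that depends only on the routine visits up to $a$. This respects (1). The routine visits alone would give $ES=0$, so
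$$ES(t)=D\sum_aE[\pi_a(y_s-y_{s'})].\tag{9}$$

Fix a cycle that contributes to (9). Let $J_0$ be the last $m$ routine visits up to $a$. Let $J_1,\dots,J_{q-1}$ be the preceding consecutive groups of $M$ routine visits, and put $F=\bigcup_lJ_l$. All points of $F$ are within $CM\Delta$ of $s'$. Hence $|x/T-t|\le C\eta$ for $x\in F$.

Let $P^0$ be the law under which the $Z(x)$, $x\in F$, are independent standard normal. Put $\zeta_x=Z(x)$. For the last assertion of the theorem, put instead $\zeta_x=E[Z(x)\mid\epsilon(x)]$, which can be computed from $X$ and the measurement at $x$.

In either case the $\zeta_x$ are centred, have bounded fourth moments, and have variances bounded below. For the second choice, take a bounded continuous $\psi$ with $E[Z(0)\psi(G(Z(0),t))]\ne0$. This expectation is continuous in $t$, which gives the variance bound for small $\eta$.

Define
$$L_l=\sum_{x\in J_l}\zeta_x,\qquad\chi_l=1\{L_l>0\}-P^0(L_l>0),\qquad\chi=\prod_{l=0}^{q-1}\chi_l,$$
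$$\pi_a=\tfrac12\{1+\operatorname{sgn}(c_q(t)w_t(s))\,\chi\}.$$

The vector $e_l=E^0[\chi_lZ_F]$ is supported on $J_l$, and $|e_l|\le1$ by Bessel's inequality. Its entries on $J_l$ equal $E^0[\chi_l\zeta_x]$. They are non-negative because $\chi_l$ is non-decreasing in $\zeta_x$. By Hölder's inequality their sum is
$$\tfrac12E^0|L_l|\ge\tfrac12(E^0L_l^2)^{3/2}(E^0L_l^4)^{-1/2}\ge c|J_l|^{1/2}.\tag{10}$$

**2) Comparison with $P^0$.** Let $g=(\gamma(s-x))_{x\in F}$ and $g'=(\gamma(s'-x))_{x\in F}$. For large $\Delta_0$, (Z1) gives
$$g\ge g'\ge c(M\Delta)^{-\delta}\ \text{ on }F,\qquad g-g'\ge cD^{-\delta}\ \text{ on }J_0,\tag{11}$$
$$|g|+|g'|\le C\rho_0,\qquad|g-g'|\le C\tau_0.$$
By (4), Lemma 2 applies with $\sigma=C\rho_0$ and $\tau=C\tau_0$.

Let $\Sigma$ be the covariance matrix of $Z_F$. If $\delta>1/2$, then $\Sigma=1$. Otherwise its Hilbert–Schmidt distance from the identity satisfies
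$$\|\Sigma-\mathrm{Id}\|_{HS}^2\le CM^{2-2\delta}\Delta^{-2\delta}=C(M/m_*)^{2-2\delta}\le C\eta.$$
If $\lambda_j$ are the eigenvalues of $\Sigma$ and $P$ is the true law of $Z_F$, then
$$E(dP^0/dP-1)^2=\prod_j\frac{\lambda_j}{\sqrt{2\lambda_j-1}}-1\le C\eta.$$

Put $\Gamma=E[H_q(Z(s))-H_q(Z(s'))\mid Z_F]$. By Lemma 2, $\|\Gamma\|\le C\tau_0\rho_0^{q-1}$. Therefore
$$E[\chi\Gamma]=E^0[\chi\Gamma]+O(\sqrt\eta\,\tau_0\rho_0^{q-1}).$$

**3) The main term.** The function $\Gamma$ is a polynomial in $Z_F$. Its part of highest degree is $(\alpha\cdot Z_F)^q-(\alpha'\cdot Z_F)^q$, where $\alpha=\Sigma^{-1}g$ and $\alpha'=\Sigma^{-1}g'$. Under $P^0$, the variable $\chi$ is orthogonal to every monomial that omits one of the $q$ groups. Hence
$$\frac{E^0[\chi\Gamma]}{q!}=\prod_l\alpha\cdot e_l-\prod_l\alpha'\cdot e_l=\sum_l\{(\alpha-\alpha')\cdot e_l\}\prod_{j<l}\alpha'\cdot e_j\prod_{j>l}\alpha\cdot e_j.$$
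Replacing $\alpha,\alpha'$ by $g,g'$ in the last sum changes it by $O(\sqrt\eta\,\tau_0\rho_0^{q-1})$. After this replacement all terms are non-negative. By (10) and (11), the term $l=0$ is at least $c\tau_0\rho_0^{q-1}$.

The remainder $G(\cdot,s/T)-c_q(s/T)H_q/q!$ has rank at least $q+1$. By Lemma 2 it contributes only $O(\tau_0\rho_0^q)$. For small enough $\eta$ we conclude that
$$\operatorname{sgn}(c_q(t))\,E\big[\chi\{G(Z(s),s/T)-G(Z(s'),s/T)\}\big]\ge c\,\tau_0\rho_0^{q-1}.$$

**4) Summation.** By (7) and Lemma 2,
$$E[\pi_a(y_s-y_{s'})]\ge c|w_t(s)|\tau_0\rho_0^{q-1}-C\bar w\rho^q/(b\beta).$$
There are $O(Tb/D)$ contributing cycles, and $D\sum_a|w_t(a+D)|\sim\frac13b^{-v}\int|K^{(v)}|$. Now (9) and (3) give $ES(t)\ge cb^{-v}R$. $\square$

### 5.4 Proof of Theorem 2

We construct a schedule without routine visits, in which every observation carries a bias of a prescribed sign. The construction uses an approximation of Runge type.

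**Lemma 3.** *Let $\mathcal I\subset(1,\infty)$ be a non-empty open interval. The functions*
$$\theta_\varphi(y)=\delta c_Z\int\varphi(x)(x+y)^{-1-\delta}dx,\qquad\varphi\in C_c^\infty(\mathcal I),$$
*are dense in the space of continuous functions $\theta$ on $[0,\infty)$ with $(1+y)^{1+\delta/2}\theta(y)\to0$, normed by $\sup_y(1+y)^{1+\delta/2}|\theta(y)|$.*

**Proof.** A continuous linear functional on this space is given by a measure $\nu$ with $\int(1+y)^{-1-\delta/2}d|\nu|<\infty$. Suppose that it annihilates all $\theta_\varphi$. Then the function $x\mapsto\int(x+y)^{-1-\delta}d\nu(y)$ vanishes on $\mathcal I$. It is analytic on $(0,\infty)$, so all its derivatives vanish at $x=1$.

The finite measure $(1+y)^{-1-\delta}d\nu$ therefore annihilates all polynomials in $(1+y)^{-1}$. By Weierstrass' theorem $\nu=0$, and the Hahn–Banach theorem completes the proof. $\square$

**1) The visit times.** Put $m=\lfloor\min(\kappa/6,m_*)\rfloor$ if $\delta<1/2$, and $m=\lfloor\kappa_0/6\rfloor$ if $\delta>1/2$. By taking $\kappa_0$ and then $\Delta_0$ large, we can make $m$ as large as we wish while keeping $m\le m_*$. Put $D=m\Delta$ and $\tau_0=m^{1/2}D^{-\delta}$. Then $cR\le\tau_0\le1$.

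Divide time into cells $(4iD,4(i+1)D]$, $i\ge0$. Cell $i$ receives a sign $\omega_i$, with $\omega_0=1$. Its visits are, for $l=1,\dots,m$,
$$4iD+l\Delta\quad\text{if }\omega_i=1,\qquad 4iD+2D+l\Delta\quad\text{if }\omega_i=-1.$$
All gaps lie in $[\Delta,6D]$, so (1) holds.

Let $\Theta$ be a continuous function equal to $1$ on $[0,1]$, to $-1$ on $[2,3]$, and to $0$ on $[4,\infty)$. Given $\eta\in(0,1)$, Lemma 3 provides $\varphi_1\in C_c^\infty(3,4)$ and $\varphi_{-1}\in C_c^\infty(1,2)$ such that $\theta_{\varphi_{\pm1}}$ are within $\eta$ of $\Theta$.

With $\varphi=\varphi_{\omega_{i-1}}$, define
$$\xi_i=m^{1/2}\sum_{x\in m^{-1}\mathbb Z}\{\varphi(x)-\varphi(x-1/m)\}\,Z(4iD-xD).$$
For large $m$, this involves only the visits of cell $i-1$. For each fixed value of $\omega_{i-1}$, its variance is at most $C_\eta(1+m^{1-\delta}\Delta^{-\delta})\le2C_\eta$.

For fixed $\omega_{i-1}$ and an integer $u=4iD+yD$ with $y\ge0$, summation by parts gives
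$$\operatorname{cov}(\xi_i,Z(u))=m^{1/2}\sum_x\varphi(x)\{\gamma((x+y)D)-\gamma((x+y)D+\Delta)\}.$$
By (Z1), this equals $\tau_0\{\theta_\varphi(y)+o(1)(1+y)^{-1-\delta}\}$ as $m\to\infty$, uniformly in $y$. So, for large $m$,
$$|\tau_0^{-1}\operatorname{cov}(\xi_i,Z(u))-\Theta(y)|\le2\eta(1+y)^{-1-\delta/2}.\tag{12}$$

**2) The feedback.** Let $s_i$ be $\operatorname{sgn}(c_1(t))\{(4iD/T-t)/b\}^v$, truncated to $[-1,1]$. Let $\pi(x)=(1+\tanh x)/2$ and $\lambda\in(0,1)$. At the last visit of cell $i-1$, choose $\omega_i=\pm1$ with probabilities $\pi(\pm\lambda s_i\xi_i)$.

Fix values of $\omega_1,\dots,\omega_j$. They determine the linear forms $\xi_1,\dots,\xi_j$ and, by (W1), the weights in cell $j$. Their conditional probability given $Z$ is
$$\Pi=\prod_{i\le j}\pi(\lambda s_i\omega_i\xi_i).$$
Let $u$ be a visit of cell $j$, and put $\theta_i=\operatorname{cov}(\xi_i,Z(u))$. By (12),
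$$\theta_j=\tau_0\{\omega_j+O(\eta)\},\qquad\sum_{i<j}|\theta_i|\le C\eta\tau_0.$$
Here and below, $O$-constants are independent of $\eta$ and $\lambda$.

Regard $\Pi$ as a function $\Pi(z)$ of $z=Z(u)$, holding fixed the variables $\xi_i-\theta_iZ(u)$, which are independent of $Z(u)$. Since $(\log\pi)'=1-\tanh$, we have
$$|(\log\Pi)'|\le C\lambda\tau_0,\qquad|(\log\Pi)''|\le C\lambda^2\tau_0^2.$$
It follows that $|\Pi''(z)|\le C\lambda^2\tau_0^2e^{C|z|}\Pi(0)$ and $E\Pi(0)\le CE\Pi$. Expanding $\Pi$ and $\Pi'$ at $z=0$ gives
$$E[\Pi\,\epsilon(u)]=c_1(u/T)\,E\Pi'(Z(u))+O(\lambda^2\tau_0^2)E\Pi.$$
Moreover,
$$\Pi'=\Pi\sum_{i\le j}\lambda s_i\omega_i\theta_i\{1-\tanh(\lambda s_i\omega_i\xi_i)\}=\lambda\tau_0\Pi\{s_j+O(\eta+\lambda|\xi_j|)\}.$$

**3) Summation.** Multiply by the weight of the visit $u$, and sum over visits, sign sequences and cells. If $j(l)$ is the cell containing $T_l$, we obtain
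$$E\sum_lW_l\epsilon(T_l)=\lambda\tau_0\,E\sum_lW_l\big\{c_1(t_l)s_{j(l)}+O(\eta+\lambda+\lambda|\xi_{j(l)}|)\big\}.$$
By (W3), the absolute weights in one cell sum to at most $CD/(Tb^{v+1})$. Only $O(Tb/D)$ cells carry weight. Each $\xi_j$ is one of two fixed Gaussian variables, so $E|\xi_j|\le C_\eta'$.

Whenever $W_l\ne0$, we have $c_1(t_l)s_{j(l)}=|c_1(t)|\{(t_l-t)/b\}^v+o(1)$ uniformly. Hence (W2) gives
$$E\sum_lW_l\epsilon(T_l)\ge\lambda\tau_0b^{-v}\big\{|c_1(t)|/2-C\eta-C_\eta''\lambda-o(1)\big\}.$$
Choose $\eta$ small and then $\lambda$ small. These choices depend on the weights only through $C_W$. $\square$

### 5.5 Proof of Theorem 3

Put $M_n(t)=n^{-1/2}\sum_i\{S_i(t)-ES(t)\}$. By (6) and $nb^{2(k-v)}\to0$, uniformly on $I$,
$$\sqrt n(\hat\mu^{(v)}-\mu^{(v)})=n^{-1/2}\sum_i(X_i^{(v)}-\mu^{(v)})+M_n+\sqrt n\,ES+o_P(1).\tag{13}$$
The central limit theorem holds in $C(I)$ for a square-integrable process whose paths have a square-integrable Lipschitz constant (Jain and Marcus 1975). By (M), the first term of (13) therefore converges to $\mathbb G$.

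Theorem 1(a) gives $EM_n(t)^2\le Cb^{-2v}(R^2+V)$. The derivative $S'(t)$ is $S(t)$ with $v+1$ in place of $v$. Steps 2–5 of Section 5.2 apply to it because $K^{(v+1)}$ is Lipschitz. Thus $EM_n'(t)^2\le Cb^{-2v-2}(R^2+V)$.

From $\sup_IM_n^2\le|I|^{-1}\int_IM_n^2+2\int_I|M_nM_n'|$ we obtain
$$E\sup_IM_n^2\le Cb^{-2v-1}(R^2+V).$$
Under (2) this tends to zero, because $b^{-1}\le n$. Also $\sqrt n\sup_I|ES|\to0$ by Theorem 1(a). This proves the convergence.

If (2) fails, pass to a subsequence along which $x_n=\sqrt n\,b^{-v}R$ is bounded away from zero. Use the schedules of Theorem 1(b). Then
$$\sqrt n\,ES(t)\ge cx_n,\qquad\|M_n(t)\|\le Cx_n/\sqrt n+o(1)=o(x_n).$$
With probability tending to one, (13) at the point $t$ exceeds its first term by a fixed positive amount. That first term converges in law to $\mathbb G(t)$, so (13) cannot. $\square$
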